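# How Many Clients Are Enough? One Rate-Optimal Ranking for Client Recruitment with Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—A federated learning operator recruits some of its candidate clients and wants the model trained on them to serve them all. We determine, up to constants, the worst-case accuracy of the best recruitment for convex Lipschitz losses on the unit ball of any $d$-dimensional norm. With equal dataset sizes, the candidates can be ranked so that, for every $m$, training on the first $m$ gives excess population loss $O(d/m)$ plus twice the training error. No smoothness or reweighting is needed. In every norm there are pools on which each set of at most $m$ clients has excess loss $\Omega(\min\{1,d/m\})$. Random recruitment can need quadratically more clients in $1/\varepsilon$ to reach accuracy $\varepsilon$. The ranking extends the Steinitz lemma from vectors to convex functions and is computed from one vector per client. Subgradients at the optimum give the stated rate, and we bound the loss from two cheaper kinds of report. We also enforce hard budgets. For large pools and $\varepsilon\ge 2^{-\lfloor d/60\rfloor}$, the worst-case cost of accuracy of order $\varepsilon$ is of order $d/\varepsilon$ times a trimmed mean of the prices.

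**Index Terms**—Federated Learning, Client Recruitment, Data Selection, Steinitz Lemma

## 1 Introduction

Federated learning trains a shared model on data that stays on users' devices [1]. Participants must remain available throughout training and may have to be paid for this commitment. An operator therefore wants few of them, yet the model must also serve the users who were left out.

Ruan, Zhang and Joe-Wong [2] formalized this decision as **client recruitment**. They score each client by its dataset size and its divergence from the population. Without constraints, their surrogate for model accuracy is minimized by a prefix of the resulting ranking. Their experiments suggest that a small, carefully chosen group can replace the full pool. This raises a question about the loss itself: *how many clients must be recruited to reach a given population loss, and does one ranking serve every budget?*

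Three **challenges** arise. First, *clients are indivisible*. FedAvg fixes their weights, so the operator cannot repair a poor choice by reweighting. Second, *recruitment should work with any solver*, so every approximate minimizer of the recruited objective must be good. Third, *approximating the whole objective is too expensive*. For nonsmooth losses, uniform accuracy $\varepsilon$ can require $\varepsilon^{-2+O(1/d)}$ clients however they are chosen [3].

The **contributions of this paper** are as follows, with the Lipschitz constant and the diameter normalized.

- For convex losses, we construct *one ranking whose first $m$ clients have excess loss $O(d/m)$ for every $m$* (Theorem 1). The bound has no logarithms and does not depend on the pool size or the norm.
- We prove *a matching worst-case lower bound in every norm*. It applies to every subset of at most $m$ clients and every minimizer of its objective (Theorem 3).
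- We round fractional recruitment plans *without exceeding budgets or device quotas* (Theorem 2). We also find the *worst-case price of accuracy* for large pools and accuracies that are not exponentially small in $d$ (Theorem 4).
- We analyze *two protocols that contact each candidate once*, both in Euclidean space. One handles i.i.d. candidates, and the other handles smooth losses with a pilot model (Propositions 2 and 3).

Section 2 reviews related works, and Sections 3 to 5 set up the problem. Section 6 gives the algorithms and their guarantees. Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Related Works

The guarantees of [2] concern a surrogate objective. Recent work on budgeted learning studies sampling from biased sources [4] and stochastic gradient methods that pay for each gradient [5]. Here each client is paid once, and any solver may then be run.

The closest result is due to Carmon, Livni and Yehudayoff [6]. They show that $\tilde O(d/\varepsilon+1/\varepsilon^2)$ *random* convex Lipschitz losses make every empirical minimizer $\varepsilon$-optimal on the Euclidean ball, and they also treat other norms. Feldman [7] showed that the first term is necessary for random samples. We use the idea from [6] of splitting each loss into a linear part and a nonnegative remainder. We show that choosing the clients removes the second term, which is $d/\varepsilon^2$ on the cube, and that no choice removes the first.

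Hanneke et al. [8] show that $d+1$ freely weighted examples reproduce the exact minimizer of strictly convex losses. Karnin and Liberty [9] obtain coresets of size $O(\sqrt d/\varepsilon)$ for analytic families such as the logistic loss. Gradient matching and balancing have been used to select data [10] and to order it for smooth optimization [11]. To our knowledge, no unweighted $O(d/\varepsilon)$ bound was known for general convex Lipschitz losses, even for a single budget.

Our algorithm randomizes the proof of the Steinitz lemma by Grinberg and Sevastyanov [12]. Its inner loop is a form of balanced sampling [13] that uses the sub-isotropic steps of Bansal [14]. Lemma 1 and the exponential potential in Lemma 2 adapt ideas from that work, and we prove the versions that we need.

## 3 Federated Learning Background

There are $K$ candidates. Models lie in a compact convex set $W\subset\mathbb R^d$ of diameter at most $R$ in a norm $\|\cdot\|$, whose dual is $\|\cdot\|_*$. Client $k$ has a loss $f_k$ that is $G$-Lipschitz on a neighborhood of $W$. We write $|\cdot|$ for the Euclidean norm of a vector, and $c,C$ for positive universal constants that may change between lines.

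The *population objective* is $F=\sum_k p_kf_k$, where $p$ is a probability vector. Unless stated otherwise, $p_k=1/K$. Fix a minimizer $w^*$ of $F$ on $W$ and define the *excess loss*
$$\Delta(w)=F(w)-F(w^*).$$
After recruiting a nonempty set $S$, the operator approximately minimizes
$$F_S=\frac1{|S|}\sum_{k\in S}f_k .$$

This is the FedAvg objective for equal dataset sizes. For sizes $n_k$ with mean $\bar n$, replace $f_k$ by $(n_k/\bar n)f_k$. Then $F_S$ has the same minimizers as the FedAvg objective, and $G$ grows by the factor $\max_k n_k/\bar n$.

## 4 System Modeling

### 4.1 Client Reports

Each candidate reports one vector $v_k$ with $\|v_k\|_*\le G$, such as a gradient. For the analysis, let
$$\ell_k(w)=\langle v_k,w\rangle+\min_{w'\in W}\{f_k(w')-\langle v_k,w'\rangle\}$$
be the highest affine function with slope $v_k$ that lies below $f_k$ on $W$. The *gap* of the reports is
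$$\gamma=F(w^*)-\min_{w\in W}\sum_kp_k\ell_k(w)\ \ge 0. \tag{1}$$
Our algorithms do not need to know $\gamma$.

**Proposition 1.** *For convex losses, some subgradients $v_k\in\partial f_k(w^*)$ have gap zero.*

*Proof.* By optimality and the subdifferential sum rule, we can choose them with $\langle\sum_kp_kv_k,w-w^*\rangle\ge0$ on $W$. Since $\ell_k(w)=f_k(w^*)+\langle v_k,w-w^*\rangle$, the minimum in (1) is $F(w^*)$. □

Finding these reports amounts to solving the population problem. Section 6.4 gives cheaper ones.

### 4.2 Performance Metric

The *regret* of a recruitment is
$$\operatorname{reg}(S)=\max_{w\in W}\Big\{\Delta(w)-2\big(F_S(w)-\min_WF_S\big)\Big\}.$$
Any solver with training error $e$ thus returns a model with excess loss at most $\operatorname{reg}(S)+2e$.

## 5 Problem Formulation

**Problem 1.** *Client Ranking.* Order the candidates so that the set $S_m$ of the first $m$ has small regret for every $m$.

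For a fixed budget we allow nonuniform $p$, which models a pool that is skewed relative to the population. A *plan* is a vector $\pi=mp\in[0,1]^K$. Suppose that client $k$ consumes $c_k^{(i)}\ge0$ of resource $i$, for $i=1,\dots,N$.

**Problem 2.** *Constrained Recruitment.* Given a plan $\pi$, find $S$ with small regret such that $|S|\le m$ and
$$\sum_{k\in S}c_k^{(i)}\le\sum_k\pi_kc_k^{(i)},\qquad i=1,\dots,N.$$

A resource may be money or the number of devices of one type. The completion time in [2] is increasing in these numbers, so quotas also enforce a deadline.

## 6 The Optimal Client Recruitment

### 6.1 Balancing a Fractional Recruitment

Let $A$ be the $D\times K$ matrix whose $k$th column is $(v_k,1)$ in Problem 1, and $(v_k,1,c_k^{(1)},\dots,c_k^{(N)})$ in Problem 2. Thus $D=d+1$ or $D=d+N+1$. Algorithm 1 makes a vector $x\in[0,1]^K$ nearly integral while preserving $Ax$.

**Algorithm 1** *Balance.* While $x$ has at least $2D$ coordinates in $(0,1)$:

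1. Choose a set $J$ of $2D$ such coordinates. Let $H$ be the space of vectors $u$ supported on $J$ with $Au=0$.
2. Find $U\succeq0$ with trace one, range in $H$, and $U\preceq2\operatorname{diag}(U)$. Write $U=\sum_{i=1}^{2D}u_iu_i^\top$ with $u_i\in H$.
3. Rescale the $u_i$ by the largest common factor for which all $x\pm u_i$ lie in $[0,1]^K$ and all $\|u_i\|_1\le1$.
4. Add $\pm u_i$ to $x$, choosing $i$ and the sign independently and uniformly.

**Lemma 1.** *The matrix $U$ exists, and Algorithm 1 takes $O(D^2K)$ steps in expectation. Given the past, each step $u$ is symmetrically distributed and satisfies*
$$\mathbb E\langle\alpha,u\rangle^2\le2\,\mathbb E\sum_k\alpha_k^2u_k^2\qquad\text{for all }\alpha\in\mathbb R^K. \tag{2}$$

*Proof.* Work in $\mathbb R^J$. By the minimax theorem, it suffices to find, for each $Y\succeq0$, a unit vector $u\in H$ with $u^\top Yu\le2u^\top\Lambda u$, where $\Lambda=\operatorname{diag}(Y)$. By continuity, assume $Y\succ0$. The matrix $\Lambda^{-1/2}Y\Lambda^{-1/2}$ has trace $2D$, so fewer than $D$ of its eigenvalues exceed 2. The desired inequality therefore holds on a subspace of dimension at least $D+1$. This subspace meets $H$ nontrivially because $\dim H\ge D$.

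Inequality (2) restates $U\preceq2\operatorname{diag}(U)$. By Step 3, with probability at least $1/(4D)$ a step either makes a coordinate integral or has $\|u\|_1=1$. In the latter case $|u|^2\ge1/(2D)$. So the number of integral coordinates plus $2D|x|^2$ grows by at least $1/(4D)$ per step in expectation. It never exceeds $(2D+1)K$. □

### 6.2 Ranking and Constrained Recruitment

**Algorithm 2** *Lift and Balance.* Solving Problem 1. Start from $x=0$. For $t=1,\dots,K$:

1. Lift: set $x\leftarrow x+(\mathbf 1-x)/(K-t+1)$.
2. Apply Algorithm 1, and call the result $x^t$.
3. Append to the ranking the clients whose coordinates have newly reached 1.

A coordinate that reaches 1 stays there, and $x^K=\mathbf 1$. The algorithm solves $O(d^2K^2)$ semidefinite programs in expectation, each of order $O(d)$.

**Theorem 1.** *(Client Ranking) Fix reports with gap $\gamma$, and let $0<\delta\le1$ and $s>0$. With probability at least $1-e^{-s}$, the ranking of Algorithm 2 satisfies*
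$$\big|F_{S_m}(w)-F_{S_m}(w^*)-\Delta(w)\big|\le\delta\big(\Delta(w)+2\gamma\big)+\frac{CGR(d+s)}{\delta m} \tag{3}$$
*simultaneously for all $m$ and all $w\in W$. In particular, with probability at least $1-e^{-s}$,*
$$\operatorname{reg}(S_m)\le2\gamma+\frac{CGR(d+s)}m\qquad\text{for all }m. \tag{4}$$
*Every pool of convex losses therefore has a ranking with $\operatorname{reg}(S_m)\le CGRd/m$ for all $m$.*

For linear losses that sum to zero on a ball, (3) says that all partial sums of their gradients have norm $O(Gd)$. This is the Steinitz lemma. Convexity enters Theorem 1 only through Proposition 1, so (3) and (4) also hold for nonconvex losses, whose gap may be large.

**Theorem 2.** *(Constrained Recruitment) Let $\pi=mp$ be a plan with $m\ge2(d+N+1)$. Apply Algorithm 1 to $\pi$ and recruit the clients whose coordinates end at 1. The resulting set $S$ is nonempty and always satisfies the constraints of Problem 2. With probability at least $1-e^{-s}$,*
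$$\operatorname{reg}(S)\le2\gamma+\frac{CGR(d+N+s)}m .$$

### 6.3 Analysis

We prove both theorems using two lemmas. An *output pair* $(\pi,S)$ means any of the pairs $(\pi^m,S_m)$ with $\pi^m=(m/K)\mathbf 1$ in Theorem 1, or the single pair in Theorem 2.

The first lemma says that the reports are balanced, while every other statistic concentrates much as it would under random sampling.

**Lemma 2.**

*(a) Every output pair satisfies $\big\|\sum_k(\mathbf 1_S-\pi)_kv_k\big\|_*\le4DG$.*

*(b) Fix $a\in[0,1]^K$, $0<\delta\le1$ and $s>0$. With probability at least $1-2e^{-s}$, all output pairs satisfy*
$$|\langle a,\mathbf 1_S-\pi\rangle|\le\delta\langle a,\pi\rangle+256s/\delta+2D.$$

*(c) For fixed vectors $e_k$ and each output pair,*
$$\Big(\mathbb E\Big|\sum_k(\mathbf 1_S-\pi)_ke_k\Big|^2\Big)^{1/2}\le\Big(2\sum_k\pi_k|e_k|^2\Big)^{1/2}+4D\max_k|e_k|.$$

*Proof.* (Lemma 2) Consider Algorithm 2, and let $\xi^t$ be the total displacement in its $t$th call to Algorithm 1. Then
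$$x^t-\pi^t=\frac{K-t}{K-t+1}(x^{t-1}-\pi^{t-1})+\xi^t.$$
Hence $x^K=\pi^K$, and for $m<K$,
$$x^m-\pi^m=\sum_{t\le m}\frac{K-m}{K-t}\,\xi^t. \tag{5}$$
Each $\xi^t$ has mean zero and lies in the kernel of $A$. So $\mathbb Ex^m=\pi^m$ and $Ax^m=A\pi^m$. In particular, the coordinates of $x^m$ sum to $m$.

The set $S_m$ contains every client with $x^m_k=1$, and fewer than $2D$ coordinates of $x^m$ are fractional. Thus $\mathbf 1_{S_m}-x^m$ is a difference of two nonnegative vectors, each of total mass less than $2D$. This proves (a). It also reduces (b) and (c) to bounds on $x^m-\pi^m$ without their last terms.

For (b), let $M$ be the running sum of $\langle a,u\rangle$ over all balancing steps, and let $Q=\sum_ka_kx_k^2$. We claim that
$$\exp(\lambda M-16\lambda^2Q)$$
is a supermartingale when $|\lambda|\le1/32$. A lift leaves $M$ unchanged and does not decrease $Q$. A balancing step $u$ changes the exponent by $b-16\lambda^2q$, where
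$$b=\sum_ka_k(\lambda-32\lambda^2x_k)u_k,\qquad q=\sum_ka_ku_k^2 .$$
Here $|b|\le1$ and $16\lambda^2q\le1$. By (2), $\mathbb Eb^2\le8\lambda^2\,\mathbb Eq$. Averaging over the sign first gives
$$\mathbb E\big[\cosh(b)\,e^{-16\lambda^2q}\big]\le\mathbb E\big[b^2+1-8\lambda^2q\big]\le1,$$
which proves the claim.

Apply Ville's maximal inequality with $\lambda=\pm\delta/64$, and use $Q\le\langle a,x\rangle$. With probability at least $1-2e^{-s}$, the value $M_t$ at the end of each round satisfies
$$|M_t|\le\frac\delta4\langle a,x^t\rangle+\frac{64s}\delta .$$
Let $E_m=\max_{t\le m}|\langle a,x^t-\pi^t\rangle|$. The coefficients in (5) are nondecreasing in $t$ and lie in $[0,1]$. Summation by parts gives
$$E_m\le2\max_{t\le m}|M_t|\le\frac\delta2\big(\langle a,\pi^m\rangle+E_m\big)+\frac{128s}\delta .$$
Rearranging proves (b).

For (c), martingale increments are orthogonal, so (2) and (5) give
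$$\mathbb E\Big|\sum_k(x^m-\pi^m)_ke_k\Big|^2\le2\sum_k|e_k|^2\;\mathbb E\sum_uu_k^2,$$
where $u$ runs over the steps of the first $m$ rounds. Each step raises $x_k^2$ by $u_k^2$ in expectation, and lifts do not lower it. Hence $\mathbb E\sum_uu_k^2\le\mathbb E(x_k^m)^2\le\pi^m_k$.

The run in Theorem 2 consists of one lift from $0$ to $\pi$ and one call to Algorithm 1. The same proof applies with $x-\pi=\xi^1$ in place of (5). □

The second lemma makes (b) uniform over models. It avoids a logarithm by representing each cell of a cover by its point of smallest mean loss.

**Lemma 3.** *Fix $(1/R)$-Lipschitz functions $g_k:W\to[0,1]$, and write $g=(g_1,\dots,g_K)$. Let $0<\delta\le1$ and $s>0$. With probability at least $1-e^{-s}$, all output pairs and all $w\in W$ satisfy*
$$|\langle g(w),\mathbf 1_S-\pi\rangle|\le\delta\langle g(w),\pi\rangle+C(D+s)/\delta .$$

*Proof.* (Lemma 3) For each $j\ge0$, cover $W$ by at most $(3\cdot2^j)^d$ closed balls of radius $2^{-j}R$. In the intersection of each ball with $W$, choose a minimizer of $\langle g(\cdot),p\rangle$. Given $w$, let $w_j$ be the chosen point of a ball containing $w$. Every plan is a multiple of $p$, so
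$$\langle g(w_j),\pi\rangle\le\langle g(w),\pi\rangle,\qquad\|g(w_j)-g(w)\|_\infty\le2^{1-j}.$$

Set $g(w_{-1})=0$. Let $a_j^+$ and $a_j^-$ be the positive and negative parts of $g(w_j)-g(w_{j-1})$. Then
$$g(w)=\sum_{j\ge0}(a_j^+-a_j^-),\qquad0\le a_j^\pm\le6\cdot2^{-j}.$$
Nonnegativity of $g$ gives $a_j^+\le g(w_j)$ and $a_j^-\le g(w_{j-1})$. Therefore $\langle a_j^\pm,\pi\rangle\le\langle g(w),\pi\rangle$.

At level $j$ there are at most $2(3\cdot2^j)^{2d}$ possible vectors $a_j^\pm$. Divide each by $6\cdot2^{-j}$ and apply Lemma 2(b) with
$$\delta_j=\delta2^{-j/2}/8,\qquad s_j=s+2d\log(3\cdot2^j)+j+2.$$
The total failure probability is at most $4e^{-s-2}\sum_{j\ge0}e^{-j}<e^{-s}$. Outside this event,
$$|\langle g(w),\mathbf 1_S-\pi\rangle|\le2\sum_j\delta_j\langle g(w),\pi\rangle+12\sum_j2^{-j}\Big(\frac{256s_j}{\delta_j}+2D\Big).$$
Finally, $2\sum_j\delta_j\le\delta$ and $\sum_j2^{-j/2}s_j\le C(d+s)$. □

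*Proof.* (Theorems 1 and 2) The function $f_k-\ell_k$ is nonnegative, is $2G$-Lipschitz, and vanishes somewhere on $W$. Lemma 3 therefore applies to $g_k=(f_k-\ell_k)/(2GR)$. By (1),
$$2GR\langle g(w),p\rangle\le\Delta(w)+\gamma .$$
Put $\Delta_S(w)=\frac1m\sum_{k\in S}(f_k(w)-f_k(w^*))$. Then
$$m\big(\Delta_S(w)-\Delta(w)\big)=\Big\langle\sum_k(\mathbf 1_S-\pi)_kv_k,\,w-w^*\Big\rangle+2GR\,\big\langle g(w)-g(w^*),\mathbf 1_S-\pi\big\rangle .$$
Using Lemma 3 at $w$ and at $w^*$ gives
$$|\Delta_S(w)-\Delta(w)|\le\delta\big(\Delta(w)+2\gamma\big)+\frac{CGR(D+s)}{\delta m}+\frac Rm\Big\|\sum_k(\mathbf 1_S-\pi)_kv_k\Big\|_*. \tag{6}$$
Lemma 2(a) absorbs the last term into the second, which proves (3). Since $|S|\le m$, we have $\Delta_S(w)\le F_S(w)-\min_WF_S$. Taking $\delta=1/2$ gives both regret bounds.

In Theorem 2, the final vector satisfies $\mathbf 1_S\le x$ and $Ax=A\pi$, so the constraints hold. Also $|S|>m-2D\ge0$. □

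### 6.4 Obtaining the Reports

The first protocol visits the candidates in sequence. Candidate $k$ receives a model $w_k\in W$ and reports $v_k\in\partial f_k(w_k)$. The operator projects $w_k-Rv_k/(G\sqrt K)$ onto $W$ to obtain $w_{k+1}$.

**Proposition 2.** *If the norm is Euclidean and the losses are convex and drawn i.i.d., these reports satisfy $\mathbb E\gamma\le GR/\sqrt K$.*

*Proof.* Here $\ell_k(w)=f_k(w_k)+\langle v_k,w-w_k\rangle$. The regret bound for online gradient descent [15] gives
$$\min_{w\in W}\frac1K\sum_k\ell_k(w)\ge\frac1K\sum_kf_k(w_k)-\frac{GR}{\sqrt K}.$$
Since $w_k$ is independent of $f_k$, we have $\mathbb Ef_k(w_k)\ge\min_w\mathbb Ef_k(w)\ge\mathbb E\min_WF$. □

The gap is thus negligible in (4) when $K\ge(m/d)^2$. This pass is itself a form of training, although it asks no candidate to stay available.

For smooth losses, one simultaneous round is also useful. The operator broadcasts a pilot model $w_0\in W$, fitted for example to the small reference dataset assumed in [2]. Each candidate reports $v_k=\nabla f_k(w_0)$.

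**Proposition 3.** *Suppose that the norm is Euclidean and the losses are also convex and $L$-smooth on $\mathbb R^d$. Fix $m$ and put*
$$\beta=\frac{Gd}m+\sqrt{\frac{L\Delta(w_0)}m}.$$
*Each of the following holds for Algorithm 2 with probability at least $0.9$.*

*(a) $\operatorname{reg}(S_m)\le CR\beta$.*

*(b) If $\Delta(w)\ge\frac\mu2|w-w^*|^2$ on $W$, every minimizer of $F_{S_m}$ has excess loss at most $C\beta^2/\mu$.*

*Proof.* Lemma 3 holds whichever reports were balanced. So (6) remains valid with $\tilde v_k=\nabla f_k(w^*)$ in place of $v_k$, and these slopes have gap zero. Smoothness and convexity give
$$|v_k-\tilde v_k|^2\le2L\big(f_k(w_0)-f_k(w^*)-\langle\tilde v_k,w_0-w^*\rangle\big).$$
By optimality of $w^*$, the average of the right side is at most $2L\Delta(w_0)$. Lemma 2(a), Lemma 2(c) and Markov's inequality now bound the last term of (6) by $CR\beta$ with probability $0.95$. Taking $s=3$ and $\delta=1/2$ proves (a).

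For (b), repeat the argument on $\{w\in W:|w-w^*|\le r\}$. It gives $\Delta\le2\Delta_S+C_1\beta r$ there, with $C_1$ universal. Choose $r=4C_1\beta/\mu$. At distance $r$ from $w^*$ we have $\Delta\ge2C_1\beta r$, and so $\Delta_S>0$. Since $\Delta_S$ is convex and vanishes at $w^*$, all its minimizers lie within distance $r$. Their excess loss is at most $C_1\beta r$. □

With $d,G,L,\mu$ fixed, a pilot with excess loss $O(1/m)$ therefore yields $m$ recruits whose model has excess loss $O(1/m^2)$.

## 7 Performance Limits

### 7.1 Random and Score-Based Recruitment

A *score rule* assigns equal scores to identical clients and recruits the top $m$, breaking ties uniformly at random. This includes the divergence score of [2] and Shapley values.

**Proposition 4.** *There are pools of convex 1-Lipschitz losses with the following properties.*

*(a) On $[-1,1]^d$ with the maximum norm and $m\ge d$, recruiting $m$ clients uniformly at random has expected regret at least $c\sqrt{d/m}$.*

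*(b) For $d=1$, every score rule has expected regret at least $c/\sqrt m$.*

*Proof.* Take $m$ copies of each of the $2d$ losses $\pm w_i/2+\|w\|_1/(8\sqrt{dm})$. Let $Z_i$ be the signed count of recruits for coordinate $i$. If $Z_i^2>m/(16d)$, every minimizer has $|w_i|=1$, which contributes $1/(8\sqrt{dm})$ to its excess loss.

Under uniform recruitment, $\mathbb EZ_i^2\ge m/(2d)$. Hoeffding's comparison with sampling with replacement gives $\mathbb EZ_i^4\le4(m/d)^2$. By the Paley–Zygmund inequality, the event above has probability at least $0.04$. This proves (a). For $d=1$, a score rule either ties the two types and recruits uniformly, or has $|Z_1|=m$. □

### 7.2 Arbitrary Recruitment

**Theorem 3.** *Let $d,m\ge1$, and let $W$ be the unit ball of any norm on $\mathbb R^d$. There is a pool of convex 1-Lipschitz losses such that, for every nonempty $S$ with $|S|\le m$, every minimizer of $F_S$ has excess loss at least $c\min\{1,d/m\}$.*

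Since regret never exceeds $GR$, Theorems 1 and 3 give the minimax regret $\Theta(\min\{1,d/m\})$. In the worst case, requiring one ranking for all budgets costs only a constant factor.

The next lemma reduces the proof to finding one bad minimizer in Euclidean space. Its first step encodes the recruited set in a small linear term, in the spirit of [16].

**Lemma 4.** *Let $f_1,\dots,f_K$ be convex and 2-Lipschitz on Euclidean $\mathbb R^n$, and let $\mathcal S$ be a family of nonempty sets of clients. Suppose that each $F_S$ with $S\in\mathcal S$ has a global minimizer $y_S$ with $|y_S|\le1$ and $F(y_S)-F(0)\ge\varepsilon$. If $d\ge2(n+2)$, then the unit ball of any norm on $\mathbb R^d$ carries $K$ convex 1-Lipschitz losses for which every minimizer of every $F_S$, $S\in\mathcal S$, has excess loss at least $c\varepsilon$.*

*Proof.* (Lemma 4) We first make the bad minimizers unique. Choose $e_k\in\mathbb R^2$ with $|e_k|\le\varepsilon/2\le1$ whose averages $e_S$ are nonzero and have distinct directions. A small common multiple of $(1,t_k)$ works if the $t_k$ are linearly independent over $\mathbb Q$. Put $q_S=-e_S/|e_S|$. Let $B$ be the convex hull of $0$ and the points $(y_S,q_S)$, and define
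$$f_k'(y,q)=f_k(y)+\langle e_k,q\rangle+4\operatorname{dist}((y,q),B).$$
These losses are convex and 7-Lipschitz. Their first two terms are together 3-Lipschitz, so projecting onto $B$ strictly improves any point outside it. On $B$, the function $\langle e_S,q\rangle$ is minimized only at $(y_S,q_S)$. This point is therefore the unique global minimizer of $F'_S$, and $F'(y_S,q_S)-F'(0)\ge\varepsilon/2$.

Next we change the norm. Milman's theorem [17] states that every $d$-dimensional normed space has a quotient of a subspace, of dimension at least $d/2$, within a universal Banach–Mazur distance of Euclidean space. It gives a subspace $X$ and a linear map $P:X\to\mathbb R^{n+2}$ of norm at most a universal $\kappa$, such that the image of the unit ball of $X$ contains the Euclidean ball of radius 2. Define
$$f_k''(w)=\frac13\inf_{w'\in X}\Big\{\frac{f'_k(Pw')}{7\kappa}+\|w-w'\|\Big\}+\frac23\operatorname{dist}(w,X),$$
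with distance measured in $\|\cdot\|$. This function is convex and 1-Lipschitz, and it equals $f_k'(Pw)/(21\kappa)$ on $X$. Moving a point outside $X$ to a nearest point of $X$ strictly improves it. So the global minimizers of $F_S''$ are exactly the preimages of $(y_S,q_S)$.

One of these lies in the unit ball, so all minimizers over the ball are global. Each has excess loss at least $\varepsilon/(42\kappa)$. □

We also use the penalties of Feldman [7]. For $d\ge60$, let $b=\lfloor d/60\rfloor$. There are $4^b$ unit vectors in $\mathbb R^{24b}$ with pairwise inner products at most $1/2$. Indeed, two normalized random sign vectors violate this with probability at most $e^{-3b}$, and a union bound applies. Given a family $\mathcal T$ of at most $4^b$ sets of clients, assign them distinct such vectors $z_T$ and put
$$h_k(z)=\max_{T\in\mathcal T:\,k\in T}\big(\langle z_T,z\rangle-\tfrac12\big)_+,$$
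where an empty maximum is zero. These functions are convex, nonnegative and 1-Lipschitz, and
$$h_k(0)=0,\qquad h_k(z_T)=\tfrac12\,\mathbf 1\{k\in T\}. \tag{7}$$

*Proof.* (Theorem 3) We may assume $m\ge d$, since the pool for $m=d$ covers smaller sets.

If $d<60$, take a linear functional $\varphi$ of norm one, $K=2m$, and
$$f_k(w)=\tfrac12\big(\mathbf 1\{k=1\}-1/K\big)\varphi(w)+|\varphi(w)|/(8m).$$
In every $F_S$ with $|S|\le m$, the coefficient of $\varphi$ has absolute value at least $1/(4m)$. Every minimizer thus has $|\varphi|=1$ and excess loss $1/(8m)$.

If $d\ge60$, take $K=4m$ and $\alpha=b/(2m)$. Call the clients $1,\dots,b$ special, and let $\mathcal T$ consist of all sets of special clients. On $\mathbb R\times\mathbb R^{24b}$, define
$$f_k(t,z)=h_k(z)+\mathbf 1\{k\le b\}(1-t)_++\alpha t_+.$$
Fix $S$ with $|S|\le m$.

- If at least an $\alpha$ fraction of $S$ is special, then $(1,0)$ minimizes $F_S$, and $F(1,0)-F(0)=b/K$.
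- Otherwise, $S$ has fewer than $b/2$ special clients. Let $T$ be the set of the remaining special clients. By (7), $(0,z_T)$ minimizes $F_S$, and $F(0,z_T)-F(0)\ge b/(4K)$.

Apply Lemma 4 with $n=24b+1$ and $\varepsilon=b/(16m)$. □

### 7.3 The Price of Accuracy

Let the prices be $c_1\ge\dots\ge c_K\ge0$, and let $1/\varepsilon\ge2$ be an integer dividing $K$. Write $\bar c_\varepsilon$ for the mean price after the $\varepsilon K$ most expensive clients are removed.

**Theorem 4.**

*(a) Every pool of convex losses has a recruitment with cost at most $6d\,\bar c_\varepsilon/\varepsilon$ and regret at most $CGR\varepsilon$.*

*(b) Suppose that $1/\varepsilon\le2^{\lfloor d/60\rfloor}$ and $K\ge d/\varepsilon$. For any prices and any norm, there are convex 1-Lipschitz losses on the unit ball with the following property. If a nonempty set $S$ costs less than $d\,\bar c_\varepsilon/(480\varepsilon)$, every minimizer of $F_S$ has excess loss at least $c\varepsilon$.*

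*Proof.* For (a), removing the expensive clients changes $F$ by a $2\varepsilon G$-Lipschitz function. It therefore changes excess losses by at most $2\varepsilon GR$. If at most $6d/\varepsilon$ clients remain, recruit them all. Otherwise, apply Theorem 2 to the remaining clients, with a uniform plan of mass $6d/\varepsilon$, reports of gap zero, and price as the only resource.

For (b), divide the clients in price order into $1/\varepsilon$ equal blocks. Divide each block into $b$ groups of size at least $\varepsilon K/(2b)$. Let $\mathcal T$ consist of the unions of groups within a single block. There are at most $2^b/\varepsilon\le4^b$ of these. Set $f_k=h_k$.

Suppose that $S$ has fewer than $b/2$ members in some block. The groups it misses there form a set $T$ with $|T|\ge\varepsilon K/4$. By (7), $z_T$ minimizes $F_S$, and $F(z_T)-F(0)\ge\varepsilon/8$. Lemma 4 applies to the family of all such $S$.

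Any other $S$ has at least $b/2$ members in every block. Each member of a block costs at least the mean price of the next block. So $S$ costs at least
$$\frac b2\Big(\frac1\varepsilon-1\Big)\bar c_\varepsilon\ge\frac{d\,\bar c_\varepsilon}{480\,\varepsilon}.\qquad\square$$

In this range, and up to constants in cost and accuracy, the best worst-case policy dismisses the most expensive $\varepsilon$ fraction and balances over everyone else.

## 8 Conclusion

For convex Lipschitz losses on the unit ball of any $d$-dimensional norm, $\Theta(d/\varepsilon)$ equally weighted clients are necessary in the worst case, and always sufficient, for small excess loss $\varepsilon$. One ranking attains this rate for all budgets. It must account for how clients complement one another, because score rules miss the rate even in one dimension. The gain over random recruitment appears once $m\gg d$ on the cube, but only from about $m=d^2$ on the Euclidean ball.

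These are worst-case guarantees for a population that is a mixture of the candidates, and particular pools may need far fewer clients. Two questions remain open: whether one simultaneous round of short reports suffices for nonsmooth losses, and whether the reports can be made private at the same rate.
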